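\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{Generalized Hadamard Matrices over Every $p$-Group and Optimal $N$-ary ECOC Matrices in All Dimensions Divisible by a Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is shown that for every finite $p$-group $G$, abelian or not, there is a constant $C$ such that a generalized Hadamard matrix over $G$ exists in every order divisible by $C$. Consequently, for every prime power $N$, optimal $N$-ary error-correcting output code (ECOC) matrices exist along a full arithmetic progression of dimensions, and the largest total Hamming distance of an $n\times n$ matrix is $2(N-1)n/N$ up to an additive constant for every $n$. Butson matrices over the $k$-th roots of unity likewise exist in every order divisible by a constant depending only on $k$.
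\end{abstract}

\section{Introduction}

The ECOC method \cite{db} reduces a multi-class learning problem to simpler ones by means of a coding matrix. Rows encode classes and columns encode base learners, and one wants both to be far apart in Hamming distance. Hadamard matrices serve this purpose for binary learners \cite{gs}. For $N$-ary learners \cite{zhou}, Nguyen, Lavalva, Ho, Khan and Kaegi \cite{nguyen} constructed $n\times n$ matrices in which all row and column distances equal $(N-1)n/N$, where $N$ is prime and $n$ is a power of $N$. Truncating these matrices to fit another number of classes can lose a constant fraction of the distance, and finding optimal matrices of other dimensions was left for future work.

In this paper we construct optimal matrices for every prime power $N$ and every dimension divisible by a constant $C(N)$. Truncation then costs only a bounded amount of distance. This follows from an existence theorem for generalized Hadamard matrices over arbitrary finite $p$-groups (Theorem~\ref{th:main}), whose proof occupies the Appendix.

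\section{Related Work}

Seberry \cite{seberry} proved that real Hadamard matrices of order $2^tm$ exist with $t=O(\log m)$. The constant was improved by Craigen \cite{craigen} and others; see \cite{dj}. The survey \cite{egan} asks whether $t$ can be bounded (Problem~13), and whether the Hadamard orders contain any infinite arithmetic progression. Recent work of Kolpakov \cite{kolpakov} and of Young narrows the gaps between Hadamard orders near $x$, Young's bound being $O(8^{\log^*x})$ as reported in \cite[Appendix~D]{trade}. Young \cite{young} also constructed $n-O(n^{3/4})$ orthogonal sign vectors of every length $n$ divisible by four.

Our concern is with larger groups, where there is in general no element that plays the role of $-1$. Butson \cite{butson} and Jungnickel \cite{jungnickel} constructed generalized Hadamard matrices of order $2q$ over the additive group of $\F_q$. De Launey and Dawson \cite{dd} obtained order $kq$ for a Hadamard order $k$ and odd $q$ large in terms of $k$. De Launey \cite{dl} obtained prime-power orders over every $p$-group. Here the group is fixed and the order runs through an arithmetic progression. The group of order two is a special case.

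Our proof uses several earlier ideas. These are Paley's matrices \cite{paley}, Craigen's addition of sequences with symmetric supports \cite{craigen} and his method of weaving \cite{weaving}, and Miyamoto's way of combining two nearby orders \cite{miyamoto}. The polynomial matrices that we call packets multiply as Golay sequences do, and similar objects appear under that name in \cite{trade}, following \cite{kolpakov}.

\section{ECOC Matrices}

The Hamming distance between two words is the number of positions where they differ. We follow the terminology of \cite{nguyen}.

\begin{definition}
For a matrix $M$ over $N$ symbols, the \textbf{row distance} $d_r(M)$ and \textbf{column distance} $d_c(M)$ are the least distances between two rows and between two columns. The \textbf{total distance} is $d_T(M)=d_r(M)+d_c(M)$. We call $M$ \textbf{optimal} if $d_T(M)$ is as large as possible for its dimensions. It is an \textbf{optimal ECOC} matrix if, in addition, no column is constant and no column is obtained from another by permuting the symbols.
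\end{definition}

\subsection{Optimal ECOC Matrices}

The relevant upper bound is due to Plotkin \cite{plotkin}. For $N=2$ it gives the inequality conjectured in \cite[Conjecture~3]{nguyen}.

\begin{lemma}\label{le:plotkin}
If $M$ is an $N$-ary $n\times n$ matrix with $n>N$, then $d_r(M)$ and $d_c(M)$ are less than $\frac{N-1}{N}n+1$.
\end{lemma}

\begin{proof}
Each column separates at most $\frac{N-1}{N}n^2$ ordered pairs of rows. Hence $d_r(M)\le\frac{N-1}{N}\frac{n^2}{n-1}<\frac{N-1}{N}n+1$. The same argument applies to columns.
\end{proof}

\section{$N$-ary ECOC Matrices}

\begin{definition}
Let $G$ be a nontrivial finite group. An $n\times n$ matrix $(h_{ij})$ over $G$ is a \textbf{generalized Hadamard matrix}, written $\mathrm{GH}(n,G)$, if for all $i\ne i'$ the list $(h_{ij}h_{i'j}^{-1})_j$ contains every element of $G$ equally often.
\end{definition}

\begin{theorem}\label{th:main}
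For every nontrivial finite $p$-group $G$ there is a positive integer $C$ such that a $\mathrm{GH}(Cn,G)$ exists for every $n\ge1$.
\end{theorem}

The proof has three main steps. First, a change of group reduces the problem to cyclic groups. Second, we construct orthogonal band matrices whose bandwidth is any number between $n^\varepsilon$ and $n$, and whose period is only $n^{O(\varepsilon)}$. This already gives every order that has a suitable divisor of size $n^{O(\varepsilon)}$. Third, we remove the need for a divisor by fitting together matrices of slightly larger and slightly smaller orders, with the extra entries of the smaller ones filling holes in the larger ones.

\section{Results and Discussion}

\begin{corollary}\label{co:ecoc}
For every prime power $N$ there is a constant $C$ with the following properties.
\begin{enumerate}[(a)]
\item If $C\mid n$, there is an $N$-ary optimal ECOC matrix of dimension $n\times n$, with $d_r=d_c=\frac{N-1}{N}n$.
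\item For every $n>N$, the largest total distance of an $N$-ary $n\times n$ matrix lies between $2\frac{N-1}{N}n-C$ and $2\frac{N-1}{N}n+2$.
\item If $C\mid n$, the largest $N$-ary code of length $n$ and minimum distance $\frac{N-1}{N}n$ has exactly $Nn$ words.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $G=(\F_N,+)$. The transpose of a $\mathrm{GH}(n,G)$ is again one, so all its row and column distances equal $\frac{N-1}{N}n$. This is optimal by Lemma~\ref{le:plotkin}. Now add an independent uniform element of $G$ to each row, which gives another $\mathrm{GH}(n,G)$. For two given columns, choose $n/N$ disjoint pairs of rows such that the difference of the columns takes two values on each pair. If the first column has equal entries on one of these pairs, then the second does not. So the columns are related by a permutation of symbols with probability at most $(1-1/N)^{n/N}$. A given column is constant with probability $N^{1-n}$. A union bound proves (a), after enlarging $C$.

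For (b), truncate a matrix of order $n'=C\lceil n/C\rceil$. Any two rows or columns then agree in at most $n'/N$ places. For (c), take all translates of the rows by constants. Conversely, shortening a code once and applying Plotkin's bound shows that it has at most $Nn$ words.
\end{proof}

Taking $G=\Z_p$ for a prime $p\mid k$ also gives a complex Hadamard matrix with $k$-th roots of unity as entries in every order divisible by a constant depending on $k$.

\section{Conclusion}

Generalized Hadamard matrices over any fixed $p$-group exist in all multiples of a fixed order. This determines the optimal total distance of square ECOC matrices over prime-power alphabets up to an additive constant. We have not computed $C$. The value given by the proof is far too large for use in classification, and we report no experiments. The best constant, and alphabets whose size is not a prime power, are not addressed by our argument.

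\section{Appendix}

We prove Theorem~\ref{th:main} through a sequence of lemmas. Write $[k]=\{1,\ldots,k\}$. The word \emph{bounded} and all implied constants refer to bounds depending only on the group, unless a subscript indicates otherwise.

A \textbf{$G$-matrix} has entries in $G\cup\{0\}$. Identities are read in the ring $R=\mathbb{Q}[G]/(\sum_{g\in G}g)$, and $*$ denotes transposition combined with $g\mapsto g^{-1}$. Thus a square matrix $H$ over $G$ is a $\mathrm{GH}(n,G)$ exactly when $HH^*=nI$. Then also $H^*H=nI$, since $R$ is finite-dimensional. The set $\Ord$ of such orders $n$ contains $1$ and is closed under multiplication, by the Kronecker product.

\subsection{Changing the Group}

\begin{lemma}[cf.\ \cite{dl}]\label{le:plane}
Every $p$-group $G$ of order $N$ has a $\mathrm{GH}(N^2,G)$.
\end{lemma}

\begin{proof}
Label the $N+1$ lines $L$ through the origin of $\F_N^2$ by $g_L\in G$, using the identity twice and every other element once. Then $\sum g_L=1$ in $R$. Let $J_L$ be the matrix of the relation $x-y\in L$, and let $J$ be the all-ones matrix. The matrix $H=\sum g_LJ_L$ has entries in $G$. Since $J_L^2=NJ_L$ and $J_LJ_{L'}=J$ for $L\ne L'$, we get $HH^*=\sum_L(NJ_L-J)+J=N^2I$.
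\end{proof}

\begin{definition}
A group $G$ is \textbf{split} if some $\mathrm{GH}(2f,G)$ has a $\mathrm{GH}(f,G)$ as a submatrix.
\end{definition}

\begin{lemma}\label{le:transfer}
Suppose that a $\mathrm{GH}(Q,G)$ exists with $Q>1$. Let $E$ be an abelian group of order $Q$ having a $\mathrm{GH}(d,E)$ with $(Q-1)\mid d$. Then every $\mathrm{GH}(n,E)$ yields a $\mathrm{GH}(Q^2d^2n,G)$. If $E$ is split, so is $G$.
\end{lemma}

\begin{proof}
Index the rows of the $\mathrm{GH}(Q,G)$ by $E$, and normalize them so that the columns are $1,u_1,\ldots,u_{Q-1}$. Then
\[
\sum_xu_\alpha(x)=0,\qquad \sum_xu_\alpha(x)^*u_\beta(x)=Q\delta_{\alpha\beta},\qquad \sum_\alpha u_\alpha(x)u_\alpha(x')^*=\pi(x-x'),
\]
where $\pi(x)=Q\delta_{x0}-1$. Let $(a_k(s))$ be the $\mathrm{GH}(d,E)$ and $(h_{ij})$ the $\mathrm{GH}(n,E)$, and put $r=d/(Q-1)$.

Form a $Qr\times Qr$ array of blocks in which each row and column has $(Q-2)r$ blocks of type A, $r$ of type B and $r$ of type C. A block has rows $(\beta,x,s,i)$ and columns $(\alpha,y,t,j)$ in $[Q-1]\times E\times[d]\times[n]$. Its entries are
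\begin{align*}
\text{A:}&\quad u_\alpha(x+a_k(s)+h_{ij})\,u_\beta(y+a_l(t))^*,\\
\text{B:}&\quad u_\beta(y+a_{k(\alpha)}(s)+a_l(t)+h_{ij})^*,\\
\text{C:}&\quad u_\alpha(x+a_k(s)+a_{l(\beta)}(t)+h_{ij}).
\end{align*}
In each row of blocks, let the labels $k$ of types A and C together run through $[d]$, and let the labels $k(\alpha)$ of type B also run through $[d]$. In each column of blocks, do the same with the labels $l$ of types A and B, and with the labels $l(\beta)$ of type C.

Take rows from two different blocks in one column of blocks. If neither block has type C, their inner product vanishes on summing over $y,t$, because the labels $l$ differ. If exactly one has type C, it vanishes on summing over $y$. If both do, it vanishes on summing over $\alpha$ and then $t$.

Now take rows $(\beta,x,s,i)$ and $(\beta',x',s',i')$ in the same row of blocks. A block of type A or C contributes
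\[
Qdn\,\delta_{\beta\beta'}\delta_{ii'}\,\pi(x-x'+a_k(s)-a_k(s')).
\]
The sum over $k$ is $Qd^2n\,\delta_{\beta\beta'}\delta_{ii'}\delta_{ss'}\pi(x-x')$. The blocks of type B together contribute $Qd^2n\,\delta_{\beta\beta'}\delta_{ii'}\delta_{ss'}$, because $a_k(s)-a_k(s')+h_{ij}-h_{i'j}$ is equidistributed as $(k,j)$ varies unless $(s,i)=(s',i')$. The Gram matrix is therefore $Q^2d^2nI$. Restricting $i,j$ to a submatrix proves the last assertion.
\end{proof}

\begin{lemma}\label{le:ea}
Every elementary abelian group is split.
\end{lemma}

\begin{proof}
For $\F_q$ with $q$ odd we use the construction of \cite{butson,jungnickel}. With $\nu$ a nonsquare, take the four blocks, indexed by $x,y\in\F_q$,
\[
\begin{bmatrix}2xy&2xy+(1-\nu^{-1})x^2\\ y^2+2xy&\nu y^2+2\nu xy+(\nu-1)x^2\end{bmatrix}.
\]
Each block is a generalized Hadamard matrix. Lower row $x'$ minus upper row $x$ consists of the values $z^2-(x-x')^2$ and $\nu z^2-(x-x')^2$ for $z\in\F_q$. These cover $\F_q$ twice.

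Now let $G=\F_2^k$. The reciprocals of the nonzero linear forms in $k$ variables over $\F_2$ are linearly independent, as they have distinct poles. So a large finite field $\F$ of characteristic two contains independent elements $\lambda_1,\ldots,\lambda_k$ for which the reciprocals of the nonzero elements $\lambda$ of their span are independent over $\F_2$. Choose $c\in\F$ with $\Tr(c/\lambda)=1$ for all these $\lambda$. The matrix with entries $(\Tr(\lambda_ixy))_{i\le k}$ is a generalized Hadamard matrix. So is its restriction to $\Tr(cx)=\Tr(y)=0$. Indeed, for $x\ne0$ the form $y\mapsto\Tr(\lambda xy)$ vanishes on $\ker\Tr$ only if $x=1/\lambda$, and then $\Tr(cx)=1$.
\end{proof}

\subsection{Adding Weights}

Until further notice, $G$ is abelian and split. Fix a $\mathrm{GH}(2f,G)$ with blocks $F_{uv}$, $u,v\in\{0,1\}$, where $F_{00}F_{00}^*=fI$. Then all four blocks are $\mathrm{GH}(f,G)$'s, and
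\begin{equation}\label{eq:sign}
F_{00}F_{10}^*+F_{01}F_{11}^*=0.
\end{equation}
Put $h=2f$, and call the numbers $2^if^j$ with $i,j\ge0$ \textbf{admissible}. Such a number is in $\Ord$ if $i\le j$. Hence finitely many admissible numbers have an admissible common multiple in $\Ord$ whose quotient by each of them is in $\Ord$.

We allow commuting variables with $x_i^*=x_i$ and $z^*=z^{-1}$, and half-integer powers of $z$. An \emph{array} is a square matrix whose entries are square matrices of a common size.

\begin{lemma}\label{le:sum}
Let $A,B$ be arrays of size $K\in\Ord$ with $AA^*=K\alpha I$ and $BB^*=K\beta I$, where $\alpha,\beta\in\Z[x_1,\ldots,x_r]$. Suppose every entry of $A$ commutes with every entry of $B$. Then there is an array $X$ of size $K'=2f^2K^2$ with $XX^*=K'(\alpha+\beta)I$. Each entry of $X$ has the form $ga+g'b$, where $g,g'\in G$, $a$ is an entry of $A$ or $A^*$, and $b$ is an entry of $B$ or $B^*$.
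\end{lemma}

\begin{proof}
The arrays $A'=A\otimes I_K$ and $B'=I_K\otimes B$ commute. By (\ref{eq:sign}),
\begin{equation}\label{eq:Y}
Y=\begin{bmatrix}F_{00}\otimes A'&F_{01}\otimes B'\\F_{10}\otimes B'^*&F_{11}\otimes A'^*\end{bmatrix}
\end{equation}
satisfies $YY^*=fK(\alpha+\beta)I$. Give the index $(u,i,x,y)\in\Z_2\times\Z_f\times\Z_K^2$ the color $(i,x+y)$. Among the rows of a given color, each column has one term from $A$ or $A^*$ and one from $B$ or $B^*$. In the direct sum of $f$ copies of $Y$, each color has $2fK$ rows. Multiply each such set of rows by a $\mathrm{GH}(2fK,G)$.
\end{proof}

Two sizes in $\Ord$ can be made equal by tensoring with generalized Hadamard matrices, so the lemma can be iterated.

\begin{definition}
A \textbf{flat polynomial} of order $K$ and degree set $\Delta$ is a $K\times K$ matrix $A(z)=\sum_{d\in\Delta}A_dz^d$ with all entries of each $A_d$ in $G$ and $AA^*=K|\Delta|I$. It has \textbf{length} $L$ if $\Delta=\{0,\ldots,L-1\}$. We allow $L=0$.
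\end{definition}

Let $T(z_0,z_1)$ be the matrix of order $2f^2$ with blocks $\sum_{k=0}^1z_kF_{uk}\otimes F_{kv}$. It is a product of two inflated copies of $(F_{uv})$ with a diagonal matrix between them, so $TT^*=4f^2I$ when $z_0,z_1$ are unitary. Tensoring with $T$ turns a flat polynomial of length $L$ into one with degree set $S\cup-S$, for any interval $S$ of $L$ integers or half-integers disjoint from $-S$. We call this \emph{symmetrizing}. A symmetric degree set is unchanged by $*$.

\begin{lemma}\label{le:flatsum}
\begin{enumerate}[(a)]
\item Flat polynomials of order $K\in\Ord$ and lengths $L_1,\ldots,L_s$ yield one of length $2\sum L_i$ and order $cK^e$. Here $c$ is admissible, $e\ge2$, and both depend only on $s$ and $f$.
\item For every $M$ there is an admissible $c$ with $cM\in\Ord$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), symmetrize using consecutive intervals that start at $1/2$, add by Lemma~\ref{le:sum}, and shift the degrees. For (b), let $z$ be the cyclic shift on $\Z_M$. Add the arrays $T(z^d,z^{-d})$ for the pairs $d\ne-d$ and the $1\times1$ arrays $(z^d)$ for $d=-d$.
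\end{proof}

\begin{lemma}\label{le:allsplit}
Every nontrivial finite $p$-group is split.
\end{lemma}

\begin{proof}
Apply Lemmas~\ref{le:plane} and \ref{le:transfer} with $E$ elementary abelian. The order $d$ is supplied by Lemmas~\ref{le:ea} and \ref{le:flatsum}(b).
\end{proof}

\subsection{Long Polynomials of Small Order}

From now on $G$ is a cyclic $p$-group. Let $q\equiv1\pmod{|G|}$ be a prime power and $\gamma:\F_q^*\to G$ a surjective homomorphism, extended by $\gamma(0)=0$. Border $(\gamma(x-y))$ by a row and column of identity elements, with a zero in the corner. This gives Paley's \emph{conference matrix} $P$ of order $q+1$. Its zeros are exactly its diagonal entries, and $PP^*=qI$.

Call $\beta$ a \textbf{Paley number} if $\beta\equiv1\pmod{2h}$ and $2\beta-1$ is prime. Since $|G|$ divides $h$, Lemma~\ref{le:sum} applied to $P$ and $I$ gives $h^2\beta\in\Ord$. We use the following facts from number theory.

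\begin{enumerate}[(N1)]
\item Every large integer congruent to $3$ modulo $4h$ is a sum of three primes congruent to $1$ modulo $4h$ \cite{ayoub}. Hence every positive integer is a sum of boundedly many terms, each a Paley number or $1$.
\item Every large $M$ is a sum of three positive integers with no prime factor above $\exp(3\sqrt{\log M\log\log M})$ \cite{bs}.
\item Fix $A$ and let $x$ be large. Suppose $k\le(\log x)^A$ divides a power of $h$, $\rho\equiv1\pmod{2h}$, and $1\le D\le x^A$. Then there is a Paley number $\beta\in[x,2x]$ with $\beta\equiv\rho\pmod k$ and $\gcd(\beta,D)=1$.

Indeed, the linear sieve and the Bombieri--Vinogradov theorem \cite[Ch.~8]{hr} give at least $x/(\log x)^{A+3}$ Paley numbers in this interval and class with no prime factor below $x^{1/10}$. Only $O_A(x^{9/10})$ of them share a factor with $D$.
\item Every reduced residue class modulo $k\ge2$ contains a prime of size at most $k^{O(1)}$ \cite{linnik}.
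\end{enumerate}

\begin{definition}
A \textbf{packet} of length $L$ and dimension $K$ is a $K\times K$ matrix $A(z)=\sum_{d=0}^{L-1}A_dz^d$ with $AA^*=LI$, where each $A_d$ is a $G$-matrix with exactly one nonzero entry in every column.
\end{definition}

The following properties are immediate.
\begin{enumerate}[(i)]
\item A flat polynomial $A$ of order $K$ and length $L$ gives the packet $\operatorname{diag}(1,z,\ldots,z^{K-1})A(z^K)$ of length $KL$. In particular, every $K\in\Ord$ is the length of a packet of dimension $K$.
\item If $A$ is a packet of dimension $K$ and $H$ is a $\mathrm{GH}(K,G)$, then $HA$ is flat of the same length.
\item In a fixed dimension, lengths multiply: if $A$ has length $L$, use $A(z)B(z^L)$.
\item For a fixed length, dimensions add, by direct sums. So dimensions $K,K'$ give every multiple of $\gcd(K,K')$ that is at least $KK'$.
\end{enumerate}

\begin{lemma}\label{le:tree}
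For large $n$ there is a number $\theta=h^3f^{j_0}\le(\log n)^{O(1)}$ with the following property. For every $w\le n$, some packet of length $\theta w$ has admissible dimension at most $(2w)^{O(1)}$.
\end{lemma}

\begin{proof}
Let $A=\sum_{d\in\Delta}A_dz^d$, where $\Delta=-\Delta$ and the $A_d$ are $G$-matrices. Call $A$ \emph{$k$-colored} if $AA^*=k|\Delta|I$ and its indices are colored by an abelian group of order $k$, so that every row and column of every $A_d$ has exactly one nonzero entry of each color. Suppose $A,B$ have the same size, the same color group and disjoint degree sets. Then (\ref{eq:Y}) is $fk$-colored: give $(u,i,x,y)$ the color consisting of $i$ and the sum of the colors of $x$ and $y$.

Write $w$ as a sum of at most $h(1+\log_hw)$ powers of $h$, and let $2^j$ be the least power of two not below this bound. By (i)--(iii), each summand is the length of a flat polynomial of order $h$. Symmetrize these so that their degree sets partition $\{\pm\frac12,\ldots,\pm(w-\frac12)\}$, and pad the list with zero polynomials to $2^j$ terms. Each term is $2f^2h$-colored.

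Combine the terms in a balanced binary tree. Each level replaces the size $K$ by $2fK^2$, so the result $A$ has admissible size at most $(2w)^{O(1)}$. It is $k$-colored with $k=2f^2hf^j$. Number the colors $0,\ldots,k-1$ and multiply the rows of color $i$ in $A(z^k)$ by $z^i$. After a shift, this is a packet of length $2kw=h^3f^jw$. Let $j_0$ be the value of $j$ for $w=n$, and multiply by $j_0-j$ packets of length $f$.
\end{proof}

In the next lemma it is essential that $s$ does not depend on $\varepsilon$.

\begin{lemma}\label{le:portable}
There is a constant $s$ such that the following holds for every $\varepsilon>0$ and all large $n$. Every integer in $[n^\varepsilon,n]$ is a sum of at most $s$ lengths, each of which has a packet in every dimension $K\ge n^\varepsilon$ divisible by $h^s$.
\end{lemma}

\begin{proof}
Put $X=n^\delta$ with $\delta$ small. Call a length \emph{portable} if it has a packet in every dimension that exceeds $X^{O(1)}$ and is divisible by $h^{O(1)}$. The two constants increase only boundedly many times below, and do not depend on $\delta$. By (iii), any product of portable lengths is portable with the same constants.

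Suppose $w\le X^{O(1)}$ has a packet of dimension $ck\le X^{O(1)}$, where $c$ is bounded and admissible and $\gcd(k,h)=1$. Then
\begin{equation}\label{eq:portable}
\theta w\text{ is portable.}
\end{equation}
Indeed, $\theta w$ has a packet of dimension $hck$ by (i), (iii) and (iv), and one of admissible dimension by Lemma~\ref{le:tree}. The gcd of these dimensions divides $hc$, so (iv) applies.

\emph{Step 1: short lengths.} By (\ref{eq:portable}), $\theta h^2\beta$ is portable whenever $\beta\le X$ is a Paley number or $1$. By (N3), choose coprime Paley numbers $\beta_1,\beta_2\in[X^b,2X^b]$, with $b$ a large constant. Let $w\le X$. By (N1) and (ii), $\theta h^2w$ is a sum of boundedly many lengths of flat polynomials of order $h^b\beta_i$. Pad with zero polynomials so that the number of terms is independent of $w$. Lemma~\ref{le:flatsum}(a) and (i) give a packet of length $2\theta h^2c\beta_i^ew$ and dimension $c\beta_i^e$, with $c,e$ bounded and independent of $w,i$. Put $\theta_1=2\theta^2h^2c$. By (\ref{eq:portable}),
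\begin{equation}\label{eq:short}
\theta_1\beta_i^ew\text{ is portable for }i=1,2\text{ and all }w\le X.
\end{equation}

\emph{Step 2: multiples of a small modulus.} Put $Z=\beta_1^e$, and choose a bounded even $m$ with $X^{m/2}\ge Z^4$. Every $L\in[Z^{(m+2)^2},n]$ lies in $[Z^{j(m+2)},Z^{j(m+3)}]$ for some $1\le j\le1/\delta$. Suppose $L$ is divisible by $\Theta=\theta_1^{m\lceil1/\delta\rceil}$, which is at most $(\log n)^{O_\delta(1)}$. With $U=\beta_1^{ej}$ and $V=\beta_2^{ej}$, write
\[
L/\theta_1^{mj}=\sum_{i=0}^mM_iU^{m-i}V^i,
\]
choosing $M_0,\ldots,M_{m-1}\in[0,V)$ in turn by congruences modulo $V$. Since $U$ and $V$ are comparable to $Z^j$, for large $n$ we have $0\le M_i\le Z^{4j}\le X^{mj/2}$ for all $i\le m$.

By (N2), each $M_i$ is a sum of at most three positive integers with no prime factor above $X$. Each of these is a product of $mj$ positive integers at most $X$. To see this, merge its factors until any two have product above $X$, and pad with ones. By (\ref{eq:short}), $L$ is a sum of at most $3(m+1)$ portable lengths.

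\emph{Step 3: the remaining residues.} Let $\rho\equiv1\pmod{2h}$. By (N3), choose coprime Paley numbers $\beta_3,\beta_4\in[X^{b'},2X^{b'}]$ congruent to $\rho$ modulo $\Theta$, with $b'$ a large constant. Suppose $L'\in[X^{b'},n]$ and $L'\equiv1\pmod\Theta$. By Step~2, $L'$ is a sum of boundedly many portable lengths, since $1$ is portable. As in Step~1, we get packets of length $2c'\beta_i^{e'}L'$ and dimension $c'\beta_i^{e'}$ for $i=3,4$. Here $c',e'$ are bounded and independent of $L',\rho,i$.

Choose $1\le y\le\Theta$ with $y\rho^{e'}\equiv1\pmod\Theta$. Then $\Lambda=2c'y(\beta_3\beta_4)^{e'}$ has packets in both dimensions, so it is portable by (iv). Also $\Lambda\le X^{O(1)}$ and $\Lambda\equiv2c'\rho^{e'}\pmod\Theta$.

For each prime $l\mid h$, the $e'$-th power map sends the $l$-adic integers congruent to $1$ modulo $2h$ onto those congruent to $1$ modulo $2he'$. So $\Lambda$ can be made congruent modulo $\Theta$ to any integer that is $2c'$ modulo $4c'he'$. From any $L\in[X^{O(1)},n]$ we can therefore subtract boundedly many ones and one such $\Lambda$ to reach the case of Step~2. Finally, take $\delta$ small in terms of $\varepsilon$.
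\end{proof}

\subsection{Patterns}

The rest of the proof deals only with supports.

\begin{definition}
A \textbf{pattern} on a finite set $\Omega$ is a list of tuples $(S_1,\ldots,S_r)$ of subsets of $\Omega$, called its \textbf{members}, with $|S_i|=w_i$ for every member. It has $k|\Omega|$ members for some bounded admissible $k$, and it is \textbf{simple} if $k=1$.

It is \textbf{realizable} if there are a bounded admissible $c$ divisible by $k$ and square $G$-matrices $X_1,\ldots,X_r$ with columns $\Omega\times[c]$ such that
\[
\Big(\sum x_iX_i\Big)\Big(\sum x_iX_i\Big)^*=c\Big(\sum w_ix_i^2\Big)I,
\]
and the rows are divided equally among the members, a row belonging to $(S_1,\ldots,S_r)$ having support $S_i\times[c]$ in $X_i$.
\end{definition}

The \emph{complete} pattern has $r=1$ and all members equal to $\Omega$. Realizing it means that $c|\Omega|\in\Ord$. By tensoring, we may assume that any boundedly many realizations have the same $c$, as divisible by $h$ as we need. We may also delete a part $S_i$, merge two parts that are always disjoint, and cancel a common factor $\Z_2$ from $\Omega$ and all parts. Lists that differ only by uniform repetition are identified.

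\begin{lemma}\label{le:rules}
The following operations preserve realizability.
\begin{enumerate}[(a)]
\item \emph{Product.} From two patterns with $r$ parts, $r$ bounded, form all tuples $(S_i\times S_i')_i$.
\item \emph{Union.} Concatenate boundedly many simple patterns with the same sizes $w_i$, on subsets of $\Omega$ that cover every point exactly $k$ times, where $k$ is admissible.
\item \emph{Pairing.} Split the members into pairs with $S_i\cap S_i'=\emptyset$ for all $i$, and replace each pair by $(S_i\cup S_i')_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Adding the scalars $x_i$ by Lemma~\ref{le:sum} gives generalized Hadamard matrices $\Gamma_1,\ldots,\Gamma_r$ with $\Gamma_i\Gamma_j^*$ skew-Hermitian for $i\ne j$. Use $X_i\otimes X_i'\otimes\Gamma_i$. The cross terms cancel because a tensor product of three skew-Hermitian matrices is skew-Hermitian.

(b) Choose a bounded admissible $k'$ with $kk'\in\Ord$, and take $k'$ copies of the direct sum of the realizations. There are $kk'$ columns over each point of $\Omega\times[c]$, and a row meets at most one of them. Multiply each such set of columns by a $\mathrm{GH}(kk',G)$.

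(c) Pair the rows accordingly and take the direct sum of $f$ copies. Each pair gives $2f$ rows whose supports in any one $X_i$ are disjoint. Multiply them by a $\mathrm{GH}(2f,G)$.
\end{proof}

In a pattern with one member for each point $y$, write $I$, $J$ and $J-I$ for the parts $\{y\}$, $\Omega$ and $\Omega\setminus\{y\}$. Any bounded tuple of these parts is realizable on $(2\beta)^e$ points, for $\beta$ a Paley number and $e$ bounded. Indeed, the $e$-fold Kronecker products of $P$ and $I$ are normal, commute and have symmetric supports, so we can add them by Lemma~\ref{le:sum}. Likewise, any bounded tuple of the parts $\{\kappa\}$ and $\{\kappa+1\}$ is realizable on $\Z_2$, where $\kappa$ is the point.

\begin{lemma}\label{le:bands}
There is a constant $e\ge1$ such that the following holds for every $\varepsilon>0$ and all large $n$. Let $V=\Z_M$ or $\Z_M\times\Z_4$, with $M\le n$. Let $\Delta_1,\ldots,\Delta_4\subseteq V$ each be a disjoint union of at most ten pieces. A piece is either a point $v=-v$, or a disjoint union $S\cup-S$ with $S$ an interval of length at least $n^\varepsilon$ in the $\Z_M$ direction. Let $K=2^i\beta^e$, where $0\le i\le e$ and $\beta\ge n^\varepsilon$ is a Paley number.

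Then the pattern on $V\times[K]$ is realizable whose member at $(v,x)$ has the parts $(v+\Delta_j)\times[K]$ for $j\le4$ and $\{(v+d,x)\}$ for each $d\in V$ with $2d=0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{le:portable} and (ii), each interval $S$ splits into at most $s$ intervals whose lengths are those of flat polynomials of order $h^{s+2}\beta$. Substitute the shift of $\Z_M$ for $z$, and symmetrize using $T(z_0,z_1)$ with suitable translations $z_0,z_1$ of $V$. For a piece that is a point, use the corresponding translation. Multiply the terms belonging to $\Delta_j$ by $x_j$, pad with zeros to a fixed number of terms, and add by Lemma~\ref{le:sum}. After tensoring if necessary, we get an array of size $c\beta^e$, with $c,e$ fixed and $c/2^e\in\Ord$ and $c\in\Ord$ admissible. We may take the exponent of $f$ in $c$ so large that every $c/2^i$ is in $\Ord$. The entries are translation-invariant on $V$, and the coefficient of $x_j$ in each has support $\Delta_j$.

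Regard this as an array of size $c/2^i$ with entries indexed by $V\times[K]$. These entries have symmetric supports and commute with translations of $V$. So Lemma~\ref{le:sum} adds the translations by $d$, each with its own variable.
\end{proof}

\subsection{Necklaces}

Fix $e$ as in Lemma~\ref{le:bands}. Let $\beta,\beta'\ge n^\varepsilon$ be coprime Paley numbers, and put
\[
K_+=(2\beta)^{2e},\qquad K_-=\beta'^e,\qquad t_0=K_+K_-,\qquad t=4t_0.
\]
Choose $r\in[t_0,2t_0)$ with $K_+\mid r+1$ and $K_-\mid r$, and put $m=4r+2$. Let $\ell$ be a positive even integer.

A \textbf{bead} is an ordered set, either \textbf{plain} with $t$ points or a \textbf{core} with $m$ points. A \textbf{$j$-necklace} is a cyclic sequence of one core and $j$ plain beads. A \textbf{run} is a sequence of $\ell+1$ consecutive beads.

\begin{lemma}\label{le:necklace}
Suppose $j\ge10\ell$ and $r+t_0j<n$, and let $\Omega$ consist of two $j$-necklaces. There is a list of sets $W$ of size $\ell t$, called windows, for which $(\Omega\setminus W,W,W)$ is a realizable simple pattern. The windows obey the following rules, which do not depend on $j$.
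\begin{enumerate}[(a)]
\item Each run carries a list of windows inside it. Their positions depend only on the types of its beads.
\item There are four further windows. They have fixed positions in the union of the two runs centered at the cores.
\item A window carried by a run of plain beads consists of the $\ell-1$ inner beads together with complementary sets of positions in the two end beads.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A=\{1,\ldots,r+t_0j\}$. Divide the cyclic order $0,1,\ldots,|A|$ into $M_+$ consecutive layers of size $K_+$, starting at $0$. Divide the cyclic order on $A$ into $M_-$ layers of size $K_-$, starting at $1$. Thus
\[
\Omega_+=(A\cup\{0\})\times\Z_4\quad\text{and}\quad\Omega_-=A\times\Z_4
\]
are identified with $V_\pm\times[K_\pm]$, where $V_\pm=\Z_{M_\pm}\times\Z_4$. Put $L_\pm=\ell t_0/(2K_\pm)$. Partition $V_\pm$ into
\[
\Delta_1=\{(0,0),(0,2)\},\qquad \Delta_3=[-L_\pm,L_\pm)\times\{1\}\ \cup\ (-L_\pm,L_\pm]\times\{-1\},
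\]
and the remainder $\Delta_2$, and let $\Delta_4=\Delta_3$. These sets satisfy the hypotheses of Lemma~\ref{le:bands}. For $\omega=(v,x)\in\Omega_\pm$ write
\[
E(\omega)=(v+\Delta_1)\times\{x\},\qquad W_\pm(\omega)=(v+\Delta_3)\times[K_\pm].
\]
Then $|W_\pm|=\ell t/2$.

Apply Lemma~\ref{le:bands}, take a product with a pattern on $\Z_2$, and merge parts. This realizes the simple pattern on $\Omega_-\times\Z_2$ whose member at $(\omega,\kappa)$ is
\begin{equation}\label{eq:small}
\big((\Omega_-\setminus W_-)\times\{\kappa\}\ \cup\ E\times\{\kappa+1\},\ \ W_-\times\{\kappa\},\ \ W_-\times\{\kappa\}\big).
\end{equation}
We claim that
\begin{equation}\label{eq:big}
\big(\Omega_+\setminus(W_+\cup E),\ W_+,\ W_+\big)
\end{equation}
is realizable on $\Omega_+$. Write $[K_+]=[K]^2$ with $K=(2\beta)^e$. Take the pattern on $V_+\times[K]$ with the five parts $(v+\Delta_i)\times[K]$, $i\le4$, and $(v+\Delta_1)\times\{x\}$. Multiply it by $(J-I,J,J,J,J-I)$ on $[K]$ and by $(\{\kappa\},\{\kappa\},\{\kappa\},\{\kappa\},\{\kappa+1\})$ on $\Z_2$. Merge parts $1$, $2$ and $5$.

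Above $v+\Delta_1$, the merged part of the member at $(v,x,y,\kappa)$ omits $[K]\times\{y\}$ on sheet $\kappa$, and contains just $\{x\}\times([K]\setminus\{y\})$ on sheet $\kappa+1$. Take the union of this pattern with its image under the exchange of the two coordinates of $[K]^2$. Pair the member at $(\omega,\kappa)$ with the member of the image at $(\omega,\kappa+1)$. On both sheets only $E(\omega)$ is now omitted above $v+\Delta_1$. Canceling $\Z_2$ gives (\ref{eq:big}).

Now let
\[
\Omega=(A\times\Z_4\times\Z_2)\ \cup\ (\{0\}\times\Z_4).
\]
Place (\ref{eq:small}) on the first set. For each $\kappa\in\Z_2$, place a copy of (\ref{eq:big}) on $A\times\Z_4\times\{\kappa\}$ together with $\{0\}\times\Z_4$. Every point is covered twice, so we may take the union. For $\omega\in A\times\Z_4$, pair member $\omega$ of copy $\kappa$ with member $(\omega,\kappa+1)$ of (\ref{eq:small}). For $g\in\Z_4$, pair member $(0,g)$ of copy $0$ with member $(0,g+1)$ of copy $1$. In each case the corresponding parts are disjoint, and their unions have the form $(\Omega\setminus W,W,W)$.

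The two necklaces are the parity classes of the $\Z_4$ coordinate, identified with each other by adding $1$. The cores lie above $\{0,\ldots,r\}$, and the plain beads lie above the subsequent intervals of length $t_0$. No layer crosses a boundary between beads, and a core contains at least as many layers of each kind as a plain bead. So the window arising from $\omega=(a,g)$ with $a\in A$ lies in the necklace of parity $g+1$, in the run centered at the bead above $a$. Rules (a) and (c) follow from the definition of $\Delta_3$. The four pairs above $0$ give (b).
\end{proof}

\subsection{Removing the Divisor}

\begin{lemma}\label{le:class}
For all large $n\equiv-1\pmod{4^e}$, the complete pattern on $n$ points is realizable.
\end{lemma}

\begin{proof}
Fix a small $\varepsilon>0$. Exponents $O(\varepsilon)$ below have constants independent of $\varepsilon$.

\emph{Step 1: parameters.} By (N3), successively choose pairwise coprime Paley numbers $\beta,\beta',\beta_+,\beta_-\in[n^\varepsilon,2n^\varepsilon]$. We require that $\beta,\beta'$ be coprime to $n(4n^2-1)$, and that $\beta_\pm$ be coprime to $16t_0^2-1$. Here $t_0,t,r,m$ are defined from $\beta,\beta'$ as above. Consider the congruences
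\[
\alpha\equiv1\ (\mathrm{mod}\ 4^eh),\quad \alpha\equiv-n\ (\mathrm{mod}\ \beta^{2e}),\quad \alpha\equiv n\ (\mathrm{mod}\ \beta'^e),\quad \alpha\equiv\mp2t_0\ (\mathrm{mod}\ \beta_\pm^e).
\]
Let $D$ be the product of their moduli, and also require $\alpha\equiv-1$ modulo a prime in $(D^2,2D^2]$. These conditions place $2\alpha-1$ in a reduced residue class. By (N4) they have a solution that is a Paley number, with $D^2\le\alpha\le n^{O(\varepsilon)}$.

Put $a=2\alpha$. The pattern $(J,J-I)$ is realizable on $a$ points. Also $a\pm t=2\beta_\pm^eM$ with $M\ge3n^\varepsilon$, so Lemma~\ref{le:bands} realizes $(J,J,I)$ on $a+t$ and on $a-t$ points. Any two of $a,a+t,a-t$ have gcd $2$.

By construction $y=(n-\alpha(2r+1))/t_0$ is an integer, and $8n=2am+2ty$. Since $m$ is even, there is an even $\ell\in[2a^3,4a^3]$ with
\[
\ell/2\equiv-y\pmod a,\qquad \ell/2\equiv y\mp m\pmod{a\pm t}.
\]
Put $u=\ell t$. For some integers $j,j_\pm\ge n^{1-O(\varepsilon)}$ we then have
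\begin{equation}\label{eq:sizes}
8n+u=2a(m+tj),\qquad 8n-u=2(a\pm t)(m+tj_\pm).
\end{equation}

A \emph{large system} consists of $a$ pairs of $j$-necklaces. A \emph{small system} consists of $a+t$ pairs of $j_+$-necklaces or of $a-t$ pairs of $j_-$-necklaces. Its windows are those of its pairs. Let $U$ be the point set of a system, and apply Lemmas~\ref{le:necklace} and \ref{le:rules}(a).

For a large system, multiply the first two parts by $(J,J-I)$ and merge. This realizes the simple pattern with members
\begin{equation}\label{eq:holes}
U\setminus W.
\end{equation}
For a small system, multiply by $(J,J,I)$ and by $(\{\kappa\},\{\kappa\},\{\kappa+1\})$ and merge. This realizes the simple pattern on $U\times\Z_2$ with members
\begin{equation}\label{eq:fillers}
U\times\{\kappa\}\ \cup\ W\times\{\kappa+1\}.
\end{equation}
In both cases $W$ runs through the windows. By (\ref{eq:sizes}), every member has size $8n$. We shall place copies of these patterns on $16n$ points so that the members fall into complementary pairs.

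\emph{Step 2: a common supply of beads.} Use four systems. Systems $1$ and $2$ are large, while systems $3$ and $4$ are small, with $a+t$ and $a-t$ pairs respectively. A \emph{slot} is a sequence of $\ell$ plain beads, and so has $u$ points. An \emph{arm} is a slot, followed by a possibly empty middle, followed by another slot. Take the following arms.
\begin{itemize}
\item There are $2(a-t)$ arms whose middle is a core.
\item There are two groups of $2t$ arms, each group having two states on the same set of points. When a group is \emph{on}, each of its middles is a core. When it is \emph{off}, those $2tm$ points form $2m$ plain beads in the middle of its first arm. Only the first group is on in system $1$, only the second in system $2$, both in system $3$, and neither in system $4$.
\item There is one \emph{seam} arm, whose middle has three slots in a large system and one slot in a small system.
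\item There are $b$ \emph{long} arms, whose middle is one plain bead.
\item All other arms are \emph{short}, with empty middle.
\end{itemize}
Pair the arms of the first kind, and pair the arms within each group, once and for all. For each arm take also $15$ free slots.

Let $B$ be the set of all these points except the middle of the seam. We require $|B|=8n-2u$. If there are $k$ arms in all, then
\[
|B|=17\ell tk+bt+2(a+t)m.
\]
Since $8n\equiv2am\pmod t$, the requirement can be met with $0\le b-34\ell(a+t)<17\ell$. Apart from the short arms and their free slots, there are only $n^{O(\varepsilon)}$ points. For small $\varepsilon$ this is less than the size of any necklace.

For each system, distribute the arms among its necklaces, counting $15$ free slots with each arm. Give every necklace one arm with a core, respecting the pairing. In every necklace but one, reach the required size by adding fewer than $17\ell$ long arms and then short arms. Put everything left over in the last necklace. The preceding estimate shows that the short arms suffice, and (\ref{eq:sizes}) shows that the last necklace has the right size. Ordering the arms of each necklace cyclically gives a permutation $\pi_\nu$ of the arms for system $\nu$.

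\emph{Step 3: joining the arms.} Name the last slot of arm $i$ by $(i,0)$, its first slot by $(i,16)$, and its free slots by $(i,1),\ldots,(i,15)$. Given permutations $\rho_1,\ldots,\rho_{16}$ of the arms, let slot $(i,k-1)$ be followed by slot $(\rho_ki,k)$. This assembles system $\nu$ whenever $\rho_{16}\cdots\rho_1=\pi_\nu$.

Every permutation is a product of two involutions, so write $\pi_\nu=\sigma_{2\nu}\sigma_{2\nu-1}$ with $\sigma_k^2=1$. For $\eta\in\{0,1\}$ and $1\le k\le8$, take
\[
\rho_{2k-1}=\sigma_k^\eta,\qquad \rho_{2k}=\begin{cases}\sigma_k^{\eta+1}&\text{if }k\in\{2\nu-1,2\nu\},\\ \sigma_k^\eta&\text{otherwise.}\end{cases}
\]
This gives two assemblies $(\nu,\eta)$ of each system. As $\eta$ varies, both $\rho_{2k-1}$ and $\rho_{2k}$ take the values $1$ and $\sigma_k$. So the multiset of joints in the two assemblies is independent of $\nu$.

Every run lies inside an arm or inside the two slots at a joint. By rules (a) and (b) of Lemma~\ref{le:necklace}, the four large assemblies and the four small assemblies have the same multiset of windows, apart from windows carried by runs inside the seam arm. Here we use that each group is on in one large system and in one small system.

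\emph{Step 4: the seam.} Let $\Omega$ be the disjoint union of $B\times\Z_2$ and four slots $D_x$, $x\in\Z_4$. Then $|\Omega|=16n$. Write $B_g=B\times\{g\}$ and $\xi=(-1)^\eta$.

For every $g,x,\eta$ and $\nu\in\{1,2\}$, place the pattern (\ref{eq:holes}) using assembly $(\nu,\eta)$ on $B_g$, with seam middle $D_{x+\xi},D_{x+2\xi},D_{x+3\xi}$. Its point set is
\[
U_{g,x}=\Omega\setminus(B_{g+1}\cup D_x).
\]
For every $x,\eta$ and $\nu\in\{3,4\}$, place the pattern (\ref{eq:fillers}) as follows. One sheet uses assembly $(\nu,\eta)$ on $B_0$ with seam middle $D_{x+\xi}$. The other uses assembly $(\nu,1-\eta)$ on $B_1$ with seam middle $D_x$.

We have placed $32$ large and $16$ small patterns. Each point of $B\times\Z_2$ is covered $16+16$ times, and each other point $24+8$ times. The union is therefore realizable by Lemma~\ref{le:rules}(b).

Fix $g$ and $x$. The large patterns contribute members $U_{g,x}\setminus W$. The small patterns contribute members $(\Omega\setminus U_{g,x})\cup W$, where $W$ runs through the windows of the four small assemblies $(\nu,\eta)$ on $B_g$ with seam middle $D_{x+\xi}$. Members with the same $W$ are complementary. By Step~3, all windows outside the seam can be matched in this way. So can those at the two ends of the seam middle, since in both families the adjacent slot is $D_{x+1}$ twice and $D_{x-1}$ twice.

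The unmatched members are the sets $U_{g,x}\setminus W$ where $W$ comes from a run in $D_v,D_{v'}$. Here $(v,v')$ ranges over the ordered pairs of adjacent elements of $\Z_4\setminus\{x\}$, each occurring twice. By rule (c), $W$ occupies a set $S$ of positions in $D_v$ and the complementary set of positions in $D_{v'}$. Let $x'$ be the fourth element of $\Z_4$; then $(v',v)$ is such a pair for $x'$. Let $W'$ be the corresponding window for the order $D_{v'},D_v$, occupying $S$ in $D_{v'}$ and its complement in $D_v$. Then
\[
U_{g,x}\setminus W\quad\text{and}\quad U_{g+1,x'}\setminus W'
\]
are complementary in $\Omega$, and this correspondence is an involution.

All members are now paired with their complements. Lemma~\ref{le:rules}(c) realizes the complete pattern on $16n$ points, and we cancel the factor $16$.
\end{proof}

\begin{lemma}\label{le:two}
There are $k$ and $c_1$ such that $c_12^j\in\Ord$ for all large multiples $j$ of $k$.
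\end{lemma}

\begin{proof}
Suppose $p=2$, and let $E$ be elementary abelian of order $|G|^2$. The multiplication table of $\F_{2^j}$ projects onto a $\mathrm{GH}(2^j,E)$ for large $j$, so Lemma~\ref{le:transfer} applies.

Suppose $p$ is odd, and let $k$ be the order of $2$ modulo $|G|$. Let $|A|=2^j-1$. By Lemma~\ref{le:class}, $J$ is realizable on $A$. Adding the identity by Lemma~\ref{le:sum} realizes $(J,I)$. Hence the pattern with members $A\times\{\kappa\}\cup\{(v,\kappa+1)\}$ is realizable on $A\times\Z_2$.

The conference matrix with $q=2^j$ realizes $J-I$ on $A\times\{\kappa\}\cup\{\infty_0,\infty_1\}$ for each $\kappa$. In the union of these three patterns, the members fall into complementary pairs. So the complete pattern on $2^{j+1}$ points is realizable.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
First let $G$ be a cyclic $p$-group. It is split by Lemma~\ref{le:allsplit}, so all the preceding lemmas apply. Only finitely many admissible multipliers occur in Lemma~\ref{le:class}, and they can be made equal. Together with Lemma~\ref{le:two}, this gives a constant $c$ such that $c2^jn'\in\Ord$ whenever $j$ is a large multiple of $k$ and $n'\equiv-1\pmod{4^e}$ is large.

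There is a bounded $b$ such that every $n\ge1$ has a multiple $rn$ of the form $2^jn'$ with $r\le b$. By Lemma~\ref{le:flatsum}(b), there is a single admissible $c'$ with $c'\,b!/r\in\Ord$ for all $r\le b$. Hence
\[
cc'\,b!\,n=(crn)(c'\,b!/r)\in\Ord
\]
for every $n\ge1$.

Now let $G$ be any nontrivial finite $p$-group, and put $Q=|G|^2$. We have shown that a $\mathrm{GH}(C_0n,\Z_Q)$ exists for some $C_0$ and all $n$. Apply Lemmas~\ref{le:plane} and \ref{le:transfer} with $E=\Z_Q$ and $d=C_0(Q-1)$. This gives a $\mathrm{GH}(Cn,G)$ for all $n$, with $C=Q^2d^2C_0$.
\end{proof}

\end{document}
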